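# A Square-root Barrier for Newton-type Saddle-point Searches in Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton and quasi-Newton variants of high-index saddle dynamics overcome ill-conditioning close to a saddle point. We ask whether any method can do so before this local regime begins. We consider smooth energies on $\mathbb R^d$ whose gradient is a diffeomorphism and whose Hessian has index $k$ everywhere. The condition number $\kappa$ is measured on the set where the gradient norm is at most twice its initial value. For $k=0$, $O(d\log\kappa)$ gradient evaluations suffice to halve the gradient norm. We prove that for every $2\le k\le d-2$, and thus already in $\mathbb R^4$, the worst case requires $\Omega(\sqrt\kappa)$ queries, even for randomized methods that receive derivatives of all orders. The bound is attained by an extrapolated Newton method on the subclass of energies that are affine in a known half of the variables. The hard energies have polynomially bounded spectral constants on every fixed ball, but these constants are not uniform on $\mathbb R^d$. We also show that logarithmic dependence on conditioning returns if a fixed, unknown matrix makes the gradient monotone everywhere and strongly monotone on a ball containing the initial point and the saddle. The general index-1 case remains open.

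## 1 Introduction

Saddle points organize an energy landscape. Those of index 1 control transitions between metastable states, and those of higher index connect families of critical points. In discretized field models, the Hessian eigenvalues at a saddle can span many orders of magnitude. The cost of a search then depends mainly on how the method responds to ill-conditioning.

High-index saddle dynamics (HiSD) [24] finds an index-$k$ saddle by reversing the gradient flow along the $k$ lowest Hessian eigenvectors. It has been accelerated by momentum [16], curvature scaling [26], preconditioning [12] and trust regions [13]. Yin, Zhang and Zhang [25] combine a Newton step on the unstable subspace with BFGS updates on the moving stable subspace. They prove superlinear convergence from a sufficiently accurate initial point and matrix, assuming exact eigenpairs, unit steps and a projected-step condition. The asymptotic convergence factor is therefore zero, however large the condition number is.

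Such a theorem does not bound the work needed to reach the asymptotic regime. For convex minimization, cutting-plane methods do this work in $O(d\log\kappa)$ gradient evaluations [18]. One may hope for a similar bound for saddles. Some restriction is needed, because walker-type methods can cycle or be trapped on general landscapes [14]. We therefore assume that the Hessian has the target index everywhere and that the gradient is a diffeomorphism. The saddle is then unique, and both the HiSD flow and the Newton flow converge to it. Can curvature information make the total cost logarithmic in $\kappa$?

Existing complexity results do not decide this question. Su, Zhang and Zhao [21, 22] develop a global first-order theory for energies whose Hessians are uniformly nondegenerate on $\mathbb R^d$. Polynomial lower bounds for convex and convex–concave problems [3, 15, 18] require the dimension to grow with the number of queries. The fixed-dimensional lower bounds for fixed points and stationary points [5, 11, 23] do not impose nondegeneracy throughout the domain.

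We show that the answer is negative and identify a broad case in which it is positive. Our contributions are the following.

1. For $2\le k\le d-2$, halving the gradient norm requires $\Omega(\sqrt\kappa)$ queries in the worst case (Theorem 3.6). Here $\kappa$ is measured on a sublevel set of the gradient norm. The method may be randomized, query anywhere, and use all derivatives. No bound polylogarithmic in the usual constants on a ball is possible either (Corollary 3.7). To our knowledge, this is the first polynomial lower bound in fixed dimension for energies with an everywhere nonsingular Hessian.

2. For energies in this class that are affine in a known half of the variables, Newton's method with extrapolation reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa+\log\log(1/\varepsilon))$ queries (Theorem 4.2). Halving the gradient norm on this subclass therefore has complexity $\Theta(\sqrt\kappa)$ in every even dimension $d\ge4$.

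3. If an unknown fixed matrix makes the gradient monotone, and strongly so on a suitable ball, then $O(d^2)$ gradient evaluations times a logarithmic factor suffice (Theorem 4.5). This covers energies that are convex–concave with respect to an unknown splitting. The method uses neither eigenvectors nor the index.

Hiding a random path is a standard lower-bound technique [1, 2, 5], and the passage from a map $f$ to the energy $y^\top f(u)$ is also classical; see, for example, [17]. The new step is to conceal the path inside a diffeomorphism, so that no degenerate point is created.

Section 2 fixes the notation and the query model. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 contains concluding remarks. The technical lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 High-index saddle dynamics and the query model

For an energy $E:\mathbb R^d\to\mathbb R$, write $H(x)=\nabla^2E(x)$. Norms are Euclidean or induced operator norms, and $B_R(x)$ is a closed ball. If $H(x)$ is nonsingular with $k$ negative eigenvalues, let $P^-(x)$ and $P^+(x)$ be its negative and positive spectral projectors. With exact eigenvectors, HiSD is the flow

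$$
\dot x=-\bigl(P^+(x)-P^-(x)\bigr)\nabla E(x). \tag{2.1}
$$

The hybrid method of [25] rescales the unstable component by the inverse eigenvalue magnitudes and the stable component by a BFGS matrix.

A *query* at $x$ returns $E(x)$ and all partial derivatives of $E$ at $x$. A *method* chooses each query point, and finally an output, as a measurable function of the earlier answers and a random seed. Computation between queries is free. This model includes discrete HiSD and its momentum, trust-region and hybrid variants, with any eigensolver, memory length or line search.

### 2.2 Partially affine energies

We call an energy on $\mathbb R^k\times\mathbb R^k$ *partially affine* if

$$
E(u,y)=y^\top f(u)+h(u). \tag{2.2}
$$

Set $J=Df(u)$ and $A=\sum_i y_i\nabla^2f_i(u)+\nabla^2h(u)$. When $J$ is invertible,

$$
\nabla E=\begin{pmatrix}J^\top y+\nabla h\\ f\end{pmatrix},\qquad
H=\begin{pmatrix}A&J^\top\\ J&0\end{pmatrix},\qquad
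H^{-1}=\begin{pmatrix}0&J^{-1}\\ J^{-\top}&-J^{-\top}AJ^{-1}\end{pmatrix}. \tag{2.3}
$$

The matrix $H$ stays invertible as $A$ is scaled to zero, so it has exactly $k$ negative eigenvalues. The first formula shows that $\nabla E$ is a diffeomorphism if and only if $f$ is one.

## 3 A Lower Bound for Saddle-point Searches

### 3.1 Setting and assumptions

Let $x^{(0)}$ be the initial point, and suppose that $g_0=\nabla E(x^{(0)})\ne0$.

**Assumption 3.1 (Constant index and bounded conditioning).** The energy $E$ is $C^\infty$, and there are constants $0<\mu\le L$ such that:

(i) $\nabla E$ is a diffeomorphism of $\mathbb R^d$, and $H(x)$ has exactly $k$ negative eigenvalues for every $x$.

(ii) All eigenvalue magnitudes of $H(x)$ lie in $[\mu,L]$ on
$$
\Omega=\{x:\|\nabla E(x)\|\le2\|g_0\|\}.
$$

We set $\kappa=L/\mu$ and denote the unique critical point by $x^*$. The inverse of $\nabla E$ is $1/\mu$-Lipschitz on $B_{2\|g_0\|}(0)$. Together with $\|H\|\le L$ on $\Omega$, this gives

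$$
\|x-x^*\|\le\|\nabla E(x)\|/\mu\quad(x\in\Omega),
\qquad B_{2\|g_0\|/L}(x^*)\subset\Omega. \tag{3.1}
$$

Along (2.1), the gradient $g$ satisfies
$$
\tfrac{d}{dt}\|g\|^2=-2g^\top|H|g\le-2\mu\|g\|^2,
$$
as observed for index 1 in [14]. Along the Newton flow, $\dot g=-g$. Both flows thus remain in $\Omega$ and converge to $x^*$.

**Remark 3.2 (Minimization).** For $k=0$ and $\kappa\ge2$, the gradient norm can be halved with $O(d\log\kappa)$ queries. Rescale so that $\|g_0\|=\mu=1$, and apply the center-of-gravity method [18] on $B_2(x^{(0)})$. Within $O(d\log\kappa)$ steps, the cut made at some query $x$ removes a point $x'$ with $\|x'-x^*\|\le\frac12\kappa^{-3/2}$. Convexity gives
$$
E(x)<E(x')\le E(x^*)+1/(8\kappa^2).
$$
By (3.1) and convexity, $E\ge E(x^*)+1/(8\kappa^2)$ outside $B_{1/(2\kappa)}(x^*)$. Hence $x$ lies in this ball, and $\|\nabla E(x)\|\le\frac12$.

### 3.2 Construction of the energies

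Fix two smooth functions $b$ and $\chi$ on $\mathbb R$. The function $b$ has compact support in $(0,1)$, is symmetric about $\frac12$, and satisfies $0\le b\le2$ and $\int b=1$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

Let $n\ge1$ be an integer and set $K=2n^2$. For $\omega\in[-1,1]^n$, define $\gamma:\mathbb R\to\mathbb R$ by

$$
\gamma(t)=0\quad(t\le0),\qquad
\gamma''(t)=\sum_{j=1}^n\omega_j\,b(nt-j+1). \tag{3.2}
$$

Then $|\gamma'|\le1$, $|\gamma''|\le2$ and $\gamma'''=O(n)$. For $u=(t,s)\in\mathbb R^2$, put

$$
\xi=s-\gamma(t),\qquad
\tau=t-4\chi(n^2\xi),\qquad
f_\omega(u)=\bigl(\tau+3,\;K(\xi+\gamma(\tau))\bigr). \tag{3.3}
$$

Up to a fixed affine map, $f_\omega$ slides points backward along a thin tube around the graph of $\gamma$ and fixes all other points. Since the motion is backward, evaluating $f_\omega$ reveals no later part of the graph.

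For $2\le k\le d-2$, write $x=(u,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-4}$ and define

$$
E_\omega(x)=y^\top f_\omega(u)-\frac12\sum_{i=1}^{k-2}z_i^2+\frac12\sum_{i=k-1}^{d-4}z_i^2,
\qquad x^{(0)}=0. \tag{3.4}
$$

We call $x$ a *hit* if $|s-\gamma(t)|\le2/n^2$. Its *level* is
$$
\operatorname{lev}(x)=\min\{n,\max\{0,\lceil nt\rceil\}\}.
$$

### 3.3 Technical lemmas

The first lemma verifies the assumptions and locates the points of small gradient.

**Lemma 3.3 (Geometry).** For every $\omega\in[-1,1]^n$, the following hold.

(i) $E_\omega$ satisfies Assumption 3.1 with $\|g_0\|=1$, $\mu=1/6$ and $L=8n^2$.

(ii) Every $x$ with $\|\nabla E_\omega(x)\|\le\frac12$ is a hit of level at least $n/2$.

(iii) There is an absolute constant $C$ such that, for $R\ge1$ and $x\in B_R(x^*)$,
$$
\|H(x)\|\le CRn^6,\qquad
\|H(x)^{-1}\|\le CRn^{10},\qquad
\|D^3E_\omega(x)\|\le CRn^9.
$$

The next lemma describes what a query reveals. Let $E_{\rm out}$ be the quadratic obtained from (3.4) by replacing $f_\omega(t,s)$ with $(t+3,Ks)$.

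**Lemma 3.4 (Information in a query).** If $x$ is not a hit, then $E_\omega=E_{\rm out}$ near $x$. If $\operatorname{lev}(x)\le a$, then $\omega_1,\dots,\omega_a$ determine both the answer at $x$ and whether $x$ is a hit.

The last lemma shows that distant parts of the tube are difficult to guess.

**Lemma 3.5 (Probability of a distant hit).** Let $\omega$ be uniform on $[-1,1]^n$, and let $a\ge0$ and $m\ge2$ be integers. If $x$ is determined by $\omega_1,\dots,\omega_a$ and $\operatorname{lev}(x)\ge a+m$, then
$$
\mathbb P(x\text{ is a hit}\mid\omega_1,\dots,\omega_a)\le28\,m^{-3/2}.
$$

### 3.4 Main theorem

**Theorem 3.6 (Square-root lower bound).** There is an absolute constant $c>0$ with the following property. Let $2\le k\le d-2$ and $\kappa\ge48$. For every randomized method that makes at most $c\sqrt\kappa-1$ queries, there is an energy satisfying Assumption 3.1 with
$$
x^{(0)}=0,\qquad\|g_0\|=1,\qquad\mu=1/6,\qquad L=\kappa/6,
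$$
on which the output $\hat x$ satisfies
$$
\mathbb P\bigl(\|\nabla E(\hat x)\|\le\tfrac12\|g_0\|\bigr)\le\tfrac14.
$$

*Proof.* Take $n=\lfloor\sqrt{\kappa/48}\rfloor\ge\sqrt\kappa/14$, and draw $\omega$ uniformly from $[-1,1]^n$. Every $E_\omega$ is admissible by Lemma 3.3(i). By averaging over the seed, it suffices to show that each deterministic method succeeds with probability at most $\frac14$ over $\omega$. Count the output as an additional query, so that there are at most $N=\lfloor c\sqrt\kappa\rfloor\le14cn$ queries.

Let $p_q$ be the largest level of a hit among the first $q$ queries, with $p_q=0$ if there is none. By Lemma 3.3(ii), success implies $p_N\ge n/2$. We estimate $\mathbb E\,p_N$.

Fix a power of two $m_0\ge2$ such that

$$
112\sum_{m\in\{m_0,2m_0,4m_0,\dots\}}m^{-1/4}\le\frac1{16}. \tag{3.5}
$$

For a power of two $m\ge m_0$, say that the $q$th query $x_q$ has *type* $(m,a)$ if
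$$
2m\le\operatorname{lev}(x_q)-p_{q-1}<4m
$$
and $a$ is the least multiple of $m$ with $a\ge p_{q-1}$. Such a query has level at least $a+m$. Consequently, at most $n/m$ values of $a$ are possible for each $m$.

Let $Z_{m,a}$ count the queries of type $(m,a)$. A query has at most one type, so $\sum Z_{m,a}\le N$. At most one query of type $(m,a)$ is a hit, because $p_q>a$ afterward.

To handle adaptivity, fix $(m,a)$ and consider an auxiliary run of the method. Queries of level at most $a$ receive their true answers, and all other queries are answered by $E_{\rm out}$. In this run, define $p_q$ and the types using only hits of level at most $a$. By Lemma 3.4, the auxiliary run is determined by $\omega_1,\dots,\omega_a$.

If $p_{q-1}\le a$ in the true run, then none of the earlier queries above level $a$ was a hit. Lemma 3.4 then shows that the first $q$ queries, and their types, agree in the two runs. This applies to every true query of type $(m,a)$.

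Thus a hit of type $(m,a)$ requires one of two events. Either $Z_{m,a}>m^{5/4}$, or one of the first $\lfloor m^{5/4}\rfloor$ auxiliary queries of this type is a hit. Markov's inequality and Lemma 3.5 yield

$$
\mathbb P\bigl(\text{a hit of type }(m,a)\text{ occurs}\bigr)
\le m^{-5/4}\,\mathbb E Z_{m,a}+28\,m^{-1/4}. \tag{3.6}
$$

A query without a type increases $p_q$ by less than $2m_0$. A hit of type $(m,a)$ increases it by less than $4m$. Combining (3.5) and (3.6), we obtain

$$
\begin{aligned}
\mathbb E\,p_N
&\le2m_0N+\sum_{m,a}4m\bigl(m^{-5/4}\,\mathbb EZ_{m,a}+28m^{-1/4}\bigr)\\
&\le(2m_0+4)N+\frac n{16}.
\end{aligned}
$$

With $c=[224(2m_0+4)]^{-1}$, this is at most $n/8$. Markov's inequality now gives $\mathbb P(p_N\ge n/2)\le\frac14$. ∎

The local theory in [25] uses spectral bounds and a Lipschitz constant $M$ for the Hessian on a ball about $x^*$. The lower bound is polynomial in these quantities as well.

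**Corollary 3.7 (Constants on a ball).** Fix $2\le k\le d-2$ and $R\ge12$. Consider smooth energies that satisfy Assumption 3.1(i), $\|g_0\|=1$ and $\Omega\subset B_R(x^*)$. Let $Q\ge2$ bound $\|H\|$, $\|H^{-1}\|$ and $M$ on $B_R(x^*)$. As $Q\to\infty$, any method that halves the gradient norm with probability greater than $\frac14$ on all these energies needs $\Omega(Q^{1/10})$ queries.

*Proof.* For $E_\omega$, estimate (3.1) gives $\Omega\subset B_{12}(x^*)$. By Lemma 3.3(iii), we may take $n=\lfloor(Q/(CR))^{1/10}\rfloor$. The preceding proof gives a lower bound proportional to $n$. ∎

## 4 Upper Bounds

### 4.1 An optimal method for partially affine energies

Suppose that $E$ has the form (2.2), with known splitting, and satisfies Assumption 3.1 with known $\kappa$. Rescaling the variables and the energy, we assume $\|g_0\|=\mu=1$ and $L=\kappa$. Define

$$
\varphi=f^{-1},\qquad
\mathcal N_p(u)=u+J(u)^{-1}\bigl(p-f(u)\bigr).
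$$

One query at $(u,0)$ supplies $f(u)$, $J(u)$ and $\nabla h(u)$.

Part (ii) of the next lemma is a Newton estimate of affine covariant type [6]. In the present setting, its hypothesis follows from the spectral bounds, so no Lipschitz constant for $H$ is needed.

**Lemma 4.1 (Regularity from spectral bounds).** In this setting:

(i) $\|D^2\varphi\|\le1$ on $B_{3/2}(0)$.

(ii) If $\|p\|\le1$ and $e=\|u-\varphi(p)\|\le1/(2\kappa)$, then
$$
\|f(u)-p\|\le\kappa e,\qquad
\|\mathcal N_p(u)-\varphi(p)\|\le\kappa e^2.
$$

Let $u_0$ be the $u$-component of $x^{(0)}$. Set $T=\lceil4\sqrt\kappa\rceil$ and $p_j=(1-j/T)f(u_0)$. The extrapolated Newton method is

$$
u_1=\mathcal N_{p_1}(u_0),\qquad
u_{j+1}=
\begin{cases}
\mathcal N_{p_{j+1}}(2u_j-u_{j-1}),&1\le j<T,\\
\mathcal N_0(u_j),&j\ge T.
\end{cases} \tag{4.1}
$$

At the final iterate $u$, it returns $\hat x=(u,-J(u)^{-\top}\nabla h(u))$.

**Theorem 4.2 (Matching upper bound).** Let $E$ be partially affine and satisfy Assumption 3.1, and let $0<\varepsilon\le\frac12$. Method (4.1) produces $\hat x$ with $\|\nabla E(\hat x)\|\le\varepsilon\|g_0\|$ using at most
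$$
\lceil4\sqrt\kappa\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil+1
$$
queries of first and second derivatives.

*Proof.* For $j\le T$, write $e_j=\|u_j-\varphi(p_j)\|$. We show by induction that $\kappa e_j\le\frac1{16}$. We have $e_0=0$. Since $u_1$ is the first-order Taylor approximation to $\varphi(p_1)$ at $p_0$, Lemma 4.1(i) gives $e_1\le1/(2T^2)\le1/(16\kappa)$.

The same lemma bounds the second differences of $\varphi(p_j)$ by $T^{-2}$. The induction hypothesis therefore implies
$$
\|2u_j-u_{j-1}-\varphi(p_{j+1})\|
\le2e_j+e_{j-1}+T^{-2}\le\frac1{4\kappa}.
$$
Lemma 4.1(ii) yields $\kappa e_{j+1}\le\frac1{16}$, which completes the induction.

Repeated use of Lemma 4.1(ii) with $p=0$ now gives $\|f(u_{T+i})\|\le16^{-2^i}$. By (2.3), the output satisfies $\|\nabla E(\hat x)\|=\|f(u)\|$. Each Newton step takes one query, and forming the output takes one more. ∎

For $d=2k\ge4$, the $z$-terms in (3.4) can be paired and rotated into products $u_iy_i$. The hard energies are then partially affine with a splitting independent of $\omega$. Theorems 3.6 and 4.2 thus match up to an absolute constant on this subclass.

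### 4.2 Logarithmic complexity for an unknown fixed splitting

The next assumption says that some constant matrix could replace the moving reflector in (2.1) and give a monotone vector field.

**Assumption 4.3 (Hidden monotonicity).** The energy $E\in C^2(\mathbb R^d)$ has a critical point $x^*\in B_r(x^{(0)})$. There is a matrix $W$ with $\|W\|\le1$ such that:

(i) $v^\top WH(x)v\ge0$ for all $x,v\in\mathbb R^d$.

(ii) On $B_{2r}(x^{(0)})$, we have $\|H(x)\|\le L$ and $v^\top WH(x)v\ge\nu\|v\|^2$ for all $v$.

The method knows the positive numbers $r$, $L$ and $\nu$, but not $W$.

For example, let $\mathbb R^d=X\oplus Y$, where the subspaces need not be orthogonal. Suppose that $E$ is convex along $X$ and concave along $Y$, with modulus $\mu$ on the ball. Define $S(v_X+v_Y)=v_X-v_Y$. Then
$$
(Sv)^\top Hv=v_X^\top Hv_X-v_Y^\top Hv_Y,
$$
so the monotonicity conditions hold with $W=S^\top/\|S\|$ and $\nu=\mu/(2\|S\|)$.

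We normalize $x^{(0)}=0$ and $r=L=1$, so that $\nu\le1$.

**Lemma 4.4 (Separation margin).** Under Assumption 4.3, let $0<\delta\le\nu/4$. If $g=\nabla E(x)$ satisfies $\|g\|>\delta$, then
$$
g^\top W^\top(x-x^*)\ge\nu\delta\|g\|.
$$

The left-hand side is linear in the unknown pair
$$
\theta^*=(W^\top,W^\top x^*)\in\mathbb R^{d^2+d}.
$$
We apply cutting planes to this pair and query the zero of each candidate affine field. This device is modeled on fixed-point reductions in equilibrium computation and online learning [7, 19].

**Algorithm 1.** Given $\varepsilon\in(0,1]$, set $\delta=\nu\varepsilon/4$ and evaluate $\nabla E(0)$. Let $\mathcal C$ be the Euclidean ball of radius $\Theta=3\sqrt d$ about the origin of $\mathbb R^{d^2+d}$. Repeat the following steps.

1. Compute the centroid $(B,w)$ of $\mathcal C$.
2. If $\sigma_{\min}(B)\ge\nu/2$, evaluate $g=\nabla E(x)$ at $x=B^{-1}w$. Return $x$ if $\|g\|\le\delta$. Otherwise set $\ell(B',w')=g^\top(B'x-w')$.
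3. If $\sigma_{\min}(B)<\nu/2$, choose a unit vector $v$ with $\|Bv\|<\nu/2$, and set $\ell(B',w')=(\nabla E(v)-\nabla E(0))^\top B'v$.
4. Replace $\mathcal C$ by $\mathcal C\cap\{\ell\ge\ell(B,w)\}$.

**Theorem 4.5 (Unknown splitting).** Under Assumption 4.3, Algorithm 1 returns a point within distance $\varepsilon r$ of $x^*$ after at most
$$
2+2.2\,(d^2+d)\ln\frac{108\,d\,(L/\nu)^3}{\varepsilon}
$$
gradient evaluations.

*Proof.* We show that $\mathcal C$ always contains the ball of radius $\rho=\nu^2\delta/(3\Theta)$ about $\theta^*$. This holds initially, because $\|\theta^*\|\le\sqrt{d+1}$ and $\rho<1$.

In Step 2, we have $\|x\|\le2\Theta/\nu$, and hence
$$
\|\ell\|=\|g\|\sqrt{1+\|x\|^2}\le3\Theta\|g\|/\nu.
$$
Moreover, $\ell(B,w)=0$, while Lemma 4.4 gives $\ell(\theta^*)\ge\nu\delta\|g\|\ge\rho\|\ell\|$. The cut therefore retains the ball.

In Step 3, Assumption 4.3(ii) gives
$$
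\|\ell\|\le1,\qquad\ell(B,w)<\nu/2,\qquad\ell(\theta^*)\ge\nu.
$$
Since $\rho\le\nu/2$, this cut also retains the ball.

By Grünbaum's theorem [8], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. The number of cuts is thus at most $2.2(d^2+d)\ln(\Theta/\rho)$, where $\Theta/\rho=108d/(\nu^3\varepsilon)$.

Finally, inequality (A.2) below implies $\nu\min\{1,\|x-x^*\|\}\le\delta$ at the returned point. Hence $\|x-x^*\|\le\varepsilon/4$. ∎

Centroids can be avoided by using the same cuts in the ellipsoid method [9]. This replaces the factor $d^2$ by $O(d^4)$ and requires only standard linear algebra between evaluations.

## 5 Concluding Remarks

Under Assumption 3.1, minimization has query complexity logarithmic in $\kappa$, whereas searches with $2\le k\le d-2$ require order $\sqrt\kappa$ queries or more. For these indices, the phase preceding superlinear convergence can be polynomially long for every Hessian approximation and every globalization strategy. The square root is the exact order for partially affine energies. A fixed convex–concave splitting, with the quantitative bounds of Assumption 4.3, restores logarithmic dependence even if the splitting must be learned.

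Two cases are not settled here. The construction uses two unstable and two stable directions, so it does not cover indices $1$ and $d-1$. Its Hessian also grows with $\|y\|$. It therefore leaves open whether a bound polynomial in $d$ and $\log\kappa$ holds when the spectral constants are uniform on all of $\mathbb R^d$, as in [21, 22].

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.3

(i) Up to a fixed translation, $f_\omega$ is the composition of the three shears
$$
(t,s)\mapsto(t,\xi)\mapsto(\tau,\xi)\mapsto(\tau,\xi+\gamma(\tau))
$$
and the matrix $\operatorname{diag}(1,K)$. It is therefore a diffeomorphism with $\det J=K$. Section 2.2 and the signs in (3.4) give Assumption 3.1(i).

Consider the set
$$
U=\{(t,s):-1\le t\le3,\ |\xi|\le n^{-2}\}.
$$
On $U$, we have $\tau=t-4\le-1$ and $\gamma(\tau)=0$. Thus

$$
f_\omega(t,s)=\bigl(t-1,\;K(s-\gamma(t))\bigr)\qquad\text{on }U. \tag{A.1}
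$$

In particular, $\|g_0\|=1$. Formula (A.1) maps $U$ onto $[-2,2]^2$. Since $f_\omega$ is injective and is a block of $\nabla E_\omega$, every point of $\Omega$ has $u\in U$. There,
$$
J=\begin{pmatrix}1&0\\-K\gamma'&K\end{pmatrix},\qquad
J^{-1}=\begin{pmatrix}1&0\\\gamma'&K^{-1}\end{pmatrix},\qquad
A=\begin{pmatrix}-Ky_2\gamma''&0\\0&0\end{pmatrix}.
$$

On $\Omega$, we also have $|Ky_2|=|\partial_sE_\omega|\le2$. It follows that
$$
\|A\|\le4,\qquad\|J\|\le2K,\qquad\|J^{-1}\|\le2,\qquad J^{-\top}AJ^{-1}=A.
$$
The $z$-block has eigenvalues $\pm1$. By (2.3), $\|H\|\le2K+4\le8n^2$ and $\|H^{-1}\|\le6$.

(ii) Such a point belongs to $\Omega$, so $u\in U$ and the point is a hit. By (A.1), $|t-1|\le\frac12$, and its level is at least $n/2$.

(iii) All bounds in this part are uniform in $u$ and $\omega$. The first two derivatives of $\xi$ are $O(1)$, and the third is $O(n)$. Hence $D^j\tau=O(n^{2j})$ for $j=1,2,3$. By the chain rule, the first three derivatives of $\gamma(\tau)$ are $O(n^2)$, $O(n^4)$ and $O(n^7)$. Therefore,
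$$
Df_\omega=O(n^4),\qquad D^2f_\omega=O(n^6),\qquad D^3f_\omega=O(n^9).
$$
Since $J$ is a $2\times2$ matrix with determinant $K$, we have $\|J^{-1}\|=\|J\|/K=O(n^2)$.

The saddle has $y=0$, so $\|y\|\le R$ on $B_R(x^*)$. Thus $A=O(Rn^6)$ and $D^3E_\omega=O(Rn^9)$. The bounds for $H$ and $H^{-1}$ follow from (2.3). ∎

### A.2 Proof of Lemma 3.4

If $|\xi|>2/n^2$, then $\chi(n^2\xi)$ vanishes nearby. There $\tau=t$ and $f_\omega=(t+3,Ks)$.

Suppose next that $\operatorname{lev}(x)\le a$. The claim is immediate if $a\ge n$. Otherwise $t\le a/n$. Since $b$ has compact support in $(0,1)$, the numbers $\omega_1,\dots,\omega_a$ determine $\gamma$ on a neighborhood of $(-\infty,a/n]$. Formula (3.3) evaluates $\gamma$ only at $t$ and at $\tau\le t$, which proves the claim. ∎

### A.3 Proof of Lemma 3.5

The level condition gives $nt>a+m-1$. For $a+1\le j\le a+m-1$, the $j$th bump in (3.2) lies entirely to the left of $t$. Integrating twice and using the symmetry of $b$, we find that the coefficient of $\omega_j$ in $\gamma(t)$ is
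$$
c_j=n^{-2}\bigl(nt-j+\tfrac12\bigr).
$$

Condition on all other components of $\omega$. The remaining random part of $\gamma(t)$ is $\sum_{j=a+1}^{a+m-1}c_j\omega_j$, and its variance satisfies
$$
\sigma^2\ge\frac1{3n^4}\sum_{i=0}^{m-2}\bigl(i+\tfrac12\bigr)^2
\ge\frac{(m-1)^3}{12n^4}.
$$
Its density is even and log-concave, because convolution preserves both properties [20]. An even log-concave probability density of variance $\sigma^2$ is bounded by $1/(\sqrt2\,\sigma)$ [10].

A hit requires this sum to lie in a prescribed interval of length $4/n^2$. Its probability is therefore at most
$$
4\sqrt6\,(m-1)^{-3/2}\le28\,m^{-3/2}.\qquad∎
$$

### A.4 Proof of Lemma 4.1

Fix $u$ with $\|f(u)\|\le\frac32$ and a unit vector $q$. Set
$$
y_\pm=J^{-\top}\bigl(\pm q-\nabla h(u)\bigr).
$$
By (2.3), $\|\nabla E(u,y_\pm)\|^2\le1+\frac94<4$, so both points belong to $\Omega$. Their blocks $A_\pm$ satisfy
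$$
\|A_\pm\|\le\kappa,\qquad\|J^{-\top}A_\pm J^{-1}\|\le1,
$$
and we also have $\|J\|\le\kappa$. For all $v,v'$,
$$
\tfrac12\,v^\top(A_+-A_-)v'=q^\top J^{-1}D^2f[v,v'].
$$
Maximizing over $q$ gives
$$
\|J^{-1}D^2f[v,v']\|\le\kappa\|v\|\|v'\|,\qquad
\|J^{-1}D^2f[J^{-1}v,J^{-1}v']\|\le\|v\|\|v'\|.
$$
The second inequality proves (i), since $D^2\varphi[v,v']=-J^{-1}D^2f[J^{-1}v,J^{-1}v']$.

For (ii), follow the segment from $\varphi(p)$ to $u$. As long as $\|f\|\le\frac32$, the derivative of $f$ has norm at most $\kappa$. Since $\|p\|\le1$ and $\kappa e\le\frac12$, the entire segment lies in this region, and $\|f(u)-p\|\le\kappa e$.

Put $v=\varphi(p)-u$ and $Y(\alpha)=J(u)^{-1}J(u+\alpha v)$. Then $Y(0)=I$, and the first inequality above gives $\|Y'\|\le\kappa e\|Y\|$. By Gronwall's inequality,
$$
\|Y(\alpha)-I\|\le\exp(\kappa e\alpha)-1\le2\kappa e\alpha
\qquad(0\le\alpha\le1).
$$
Consequently,
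$$
\|\mathcal N_p(u)-\varphi(p)\|
=\Bigl\|\int_0^1(Y(\alpha)-I)v\,d\alpha\Bigr\|\le\kappa e^2.\qquad∎
$$

### A.5 Proof of Lemma 4.4

Write $D=\|x-x^*\|$ and $\Gamma=(x-x^*)^\top Wg$. Since $B_1(x^*)\subset B_2(0)$, integration along the segment from $x^*$ to any point $x$ gives

$$
\Gamma\ge\nu D\min\{1,D\}. \tag{A.2}
$$

If $D\le1$, then $\delta<\|g\|\le D$, and (A.2) gives $\Gamma\ge\nu\delta\|g\|$.

Suppose that $D>1$. Assumption 4.3(ii) implies $\|W^\top v\|\ge\nu\|v\|$ for every $v$, and hence $\|Wg\|\ge\nu\|g\|$. Put $x'=x^*+Wg/\|Wg\|$, so that $\|\nabla E(x')\|\le1$. Monotonicity of $W\nabla E$ yields
$$
\Gamma-\|Wg\|=(x-x')^\top Wg
\ge(x-x')^\top W\nabla E(x')\ge-2D.
$$
By (A.2), $D\le\Gamma/\nu$. Thus $(1+2/\nu)\Gamma\ge\nu\|g\|$, and
$$
\Gamma\ge\nu^2\|g\|/3\ge\nu\delta\|g\|.\qquad∎
$$
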